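\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{asp}{Assumption}
\newtheorem{example}{Example}

\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\FI}{\mathcal{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\teps}{\tilde\varepsilon}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sG}{\mathsf{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Generalized Wasserstein Gradient Descent without Discretization Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized Wasserstein gradient descent (GWG) is a particle-based variational inference method that moves particles along a learned vector field. Cheng, Zhang, Yu and Zhang stated that its score divergence of order $q$ decays as $(d/N)^{q/(q+1)}$ after $N$ iterations in dimension $d$, up to the estimation error. We show that a randomized step size removes the discretization bias behind this rate. For smooth targets, and up to logarithms, the rate becomes $d^{1/3}/N$ for $q\ge2$ and $N^{-q/2}$ for $1<q<2$. No isoperimetry and no bound on second derivatives of the field are needed. For $q\ge 2$ the rate is dimension-free if the Jacobian of the field has real eigenvalues. For $q=2$ it is also dimension-free for any smooth and sufficiently accurate field. If the step size is kept constant, reading the particles at half steps improves $N^{-2/3}$ to $N^{-4/5}$. A counterexample shows that a smoothness condition on the target, which the earlier statement omits, is necessary.
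\end{abstract}

\section{Introduction}

Particle-based variational inference approximates a target distribution $\pi$ by transporting particles so as to decrease the Kullback--Leibler (KL) divergence. The velocity field can come from a kernel \cite{LW16} or from a neural network \cite{LFS21,DWLZ23}. Cheng et al.\ \cite{CZYZ23} extended the neural approach to non-quadratic transport costs and called the method GWG. According to their main theorem, GWG brings the score divergence of order $q$ below $\epsilon$ in $\mathcal O(MdK_0\epsilon^{-1-1/q})$ iterations, provided that the fields are accurate. Here $K_0$ is the initial KL divergence and $M$ bounds the second derivatives of the network. The extra factor $\epsilon^{-1/q}$ comes from a bias of order $(Mdh)^q$, which forces the step size $h$ to shrink with $\epsilon$.

We know of no later improvement of this rate for GWG. Related transport schemes are analyzed in \cite{ISH25,TCT26}, and Xu and Li \cite{XL25} show that forward Euler with the exact field can break down through loss of regularity. For Markov chain samplers and $q=2$ there has been more progress. Following \cite{BCESZ22}, Chewi and Wibisono \cite{CW26} reached Fisher information $\epsilon$ on $L$-smooth targets with $\tO(Ld^{1/2}K_0/\epsilon)$ queries, using the implicit proximal sampler. Chen et al.\ \cite{CCRZ26} reduced this to $\tO(Ld^{1/3}K_0/\epsilon)$.

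In this work we change only the step size of GWG, multiplying it by a uniform random number and, when $q\le2$, by a power of the norm of the field. For $q=2$ and accurate $G$-Lipschitz networks, $\tO((L+Gd^{1/3})K_0/\epsilon)$ iterations then suffice. The count drops to $\tO((L+G)K_0/\epsilon)$ if the network is a gradient field, or if it is smooth and trained to higher accuracy. This last bound has no power of $d$, unlike those above, although a GWG iteration includes training and costs more than a gradient query. The exponent of $\epsilon$ improves for every $q>1$. We also obtain a faster rate for the unmodified algorithm with a strongly convex and smooth regularizer.

Several ingredients have earlier sources. Expanding the KL divergence along a pushforward is standard for Stein variational gradient descent \cite{Liu17,KSAGL20}. Random points on a step, and random scaling of a step, are used in nonsmooth optimization \cite{ZLJSJ20,ZC24}. Period-two oscillations and their centers are familiar from gradient descent at the edge of stability \cite{CKLKT21,Lit26}, and averaging out an alternating error goes back at least to Gragg \cite{Gra65}. Our main new tools are a Lyapunov function that \emph{subtracts} the score divergence from the KL divergence, and an estimate showing that the KL divergence is nearly quadratic along a step, with small \emph{relative} error.

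\section{Background}

\paragraph{Notations.} The exponents $p,q>1$ satisfy $1/p+1/q=1$, and $|x|_p$ is the $\ell_p$-norm on $\R^d$. Integration against the current particle law $\mu$ is written $\E_\mu$ or $\E$, and $\|F\|_p=(\E|F|_p^p)^{1/p}$. Expectation over the randomness of the algorithm is written $\EE$. The target is $\pi=e^{-V}$ with $V\in C^1$. The relative score and the score divergence are
\[
s_\mu=\nabla\log\frac{\pi}{\mu},\qquad \FI_q(\mu)=\E_\mu|s_\mu|_q^q .
\]
Since $\FI_q$ is convex, a bound on its average over several laws also holds for their mixture. The initial law $\mu_0$ has a positive $C^1$ density, a finite $p$-th moment, and $K_0=\KL(\mu_0\|\pi)\in(0,\infty)$.

\subsection{Generalized Wasserstein Gradient Descent}

Let $g$ be an even, strictly convex function with $g(0)=0$, and let $g^*$ be its Legendre transform. At iteration $k$, GWG trains a network $v_k$ to approximate $\nabla g^*(s_k)$, where $s_k=s_{\mu_k}$. It then sets $\mu_{k+1}=(\mathrm{id}+hv_k)_\#\mu_k$. As in \cite{CZYZ23}, we work with infinitely many particles. Write
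\[
K_k=\KL(\mu_k\|\pi),\quad I_k=\FI_q(\mu_k),\quad J_k=\E_{\mu_k}|v_k|_p^p,\quad
\eps_k=\E_{\mu_k}|v_k-\nabla g^*(s_k)|_p^p .
\]
For $g^*=\frac1q|\cdot|_q^q$ and small $h$, the bound stated in \cite{CZYZ23} for the time-averaged law $\bar\mu$ is
\begin{equation}\label{eq:old}
\FI_q(\bar\mu)\lesssim \frac{K_0}{Nh}+(Mdh)^q+\frac1N\sum_{k<N}\eps_k .
\end{equation}
Optimizing over $h\lesssim 1/(Gd)$ turns the first two terms into $(MdK_0/N)^{q/(q+1)}+GdK_0/N$.

\subsection{The Need for a Smooth Target}

Inequality \eqref{eq:old} is stated with no smoothness assumption on $\pi$. Its proof uses the identity $\log(\nu/\mu)=-\log\det\nabla T$ for $\nu=T_\#\mu$, whereas change of variables gives this formula for $\log(\nu\circ T/\mu)$. The difference cannot be ignored.

\begin{example}\label{eg:rough}
Fix $q>1$ and $h>0$, and let $\pi\propto1/\cosh(Ax)$ on $\R$. There are an initial law and constant fields $v_k$ such that, as $A\to\infty$ and uniformly in $k$,
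\[
K_0=o(A^q),\qquad \EE\eps_k=o(A^q),\qquad \FI_q(\nu)=(1+o(1))A^q
\]
for every mixture $\nu$ of laws on the interpolated trajectory. This holds for the constant step $h$ and for independent steps uniform on $[0,h]$.
\end{example}

So \eqref{eq:old} fails without a condition on the target, and we will impose one. None of our proofs relies on \eqref{eq:old}. All examples are verified in Appendix \ref{app:examples}.

\section{Proposed Method}

\subsection{The Bias of a Constant Step Size}

With a constant step, the iterates can have the bias in \eqref{eq:old} even for a Gaussian target.

\begin{example}\label{eg:cycle}
Let $q=2$ and $\pi=\mathcal N(0,1)$. For every small $h$ there is a GWG trajectory of period two with $K_0$, $\sup|v_k'|$ and $\sup|v_k''|$ all $\mathcal O(1)$, such that $\eps_k=\mathcal O(h^3)$ and $I_k\asymp h^2$ for all $k$.
\end{example}

Informally, a step multiplies a perturbation of curvature $\lambda$ by $1-h\lambda$. If $h\lambda<2$, the perturbation decays. If $h\lambda>2$, it grows until a Lipschitz network can no longer follow it, and it is then counted in $\eps_k$. Only near $h\lambda=2$ can it persist without appearing in the estimation error. A random step size breaks this resonance.

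\subsection{Algorithm}

Algorithm \ref{alg} gives the procedure. All particles share the same $\xi_k$, and $\mu_k$ denotes their law conditionally on the earlier step sizes and on the training randomness. For $q>2$ we will take $\rho=1$, so that the steps are simply independent and uniform on $[0,h]$.

\begin{algorithm}[ht]
\caption{GWG with randomized step size}\label{alg}
\begin{algorithmic}
\REQUIRE initial law $\mu_0$, iteration number $N$, largest step $h$, threshold $\Lambda$, exponent $\rho\ge1$
\FOR{$k=0,\dots,N-1$}
\STATE Train $v_k\approx\nabla g^*(s_k)$ and compute $J_k=\E_{\mu_k}|v_k|_p^p$
\STATE Set $H_k=h\min\{1,J_k/\Lambda\}^{\rho-1}$
\STATE Draw $\xi_k$ uniformly from $[0,1]$, independently of $v_k$ and of the past
\STATE Set $\mu_{k+1}=(\mathrm{id}+\xi_kH_kv_k)_\#\mu_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis without Discretization Bias}\label{sec:main}

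In this section $g^*=\frac1q|\cdot|_q^q$. We assume $\EE\eps_k<\infty$ and the following.

\begin{asp}[Lipschitz networks]\label{asp:net}
Each $v_k$ is $C^2$ and is $G$-Lipschitz for both $|\cdot|_2$ and $|\cdot|_p$, where $G>0$.
\end{asp}

\begin{asp}[Smooth target]\label{asp:target}
$|\nabla V(y)-\nabla V(x)|_q\le L|y-x|_p^{\min\{1,p-1\}}$ for all $x,y$. When $q>2$, this is required only for $y=x+tv_k(x)$ with $0\le t\le h$.
\end{asp}

For $q=2$ this is the usual $L$-smoothness. For $q>2$ it holds with $L=L_2(hR)^{2-p}$ if $\nabla V$ is $L_2$-Lipschitz in the Euclidean norm and $|v_k|_p\le R$. The next assumption is made throughout \cite{CZYZ23}. We need it only where indicated.

\begin{asp}[Smooth networks]\label{asp:M}
Each $\nabla v_k$ is $M$-Lipschitz in the Euclidean operator norm. We write $\sM=Md+G\sqrt{Ld}$.
\end{asp}

The main theorem holds in each of three settings, which determine a dimension factor $d_*$ and an error $\teps_k$.
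\begin{center}
\begin{tabular}{llll}
\hline
 & further hypothesis & $d_*$ & $\teps_k$\\
\hline
(a) & none & $d^{1/3}$ & $\eps_k$\\
(b) & every $\nabla v_k(x)$ has real eigenvalues & $1$ & $\eps_k$\\
(c) & $q=2$ and Assumption \ref{asp:M} & $1$ & $\eps_k+h^2G\sM\sqrt{\eps_k}$\\
\hline
\end{tabular}
\end{center}
Setting (b) includes gradient fields. For $q\ge2$ it also includes fields $\nabla g^*(\nabla\phi)$, which have the form of the exact field, because their Jacobian is a positive semidefinite matrix times a symmetric one.

\begin{thm}\label{thm:main}
There are constants $c_0,c,C>0$, depending only on $q$, with the following property. Let $r\in[q,q+1]$ with $r>2$, and put
\[
\rho=r/q,\quad \theta=\min\{1,r-2\},\quad \delta=c_0\theta,\quad \Lambda=4^{q+2}hG^2d,\quad
W(y)=hy\min\{1,y/\Lambda\}^{\rho-1}.
\]
Suppose that Assumptions \ref{asp:net} and \ref{asp:target} hold in one of the settings (a)--(c), and that
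\begin{equation}\label{eq:step}
hGd_*\le\delta^3,\qquad
\begin{cases}Lh^{p-1}\le\delta&\text{if }q\ge2,\\ Lh\le\delta\Lambda^{2/q-1}&\text{if }q<2.\end{cases}
\end{equation}
Then Algorithm \ref{alg} satisfies, for all $1\le n\le N$,
\[
\sum_{k<n}\EE W(I_k)\le\frac C\theta\Big(K_0+e^{-c\theta(N-n)}h^2G^2d+\theta^{-p\rho}\sum_{k<N}\EE W(\teps_k)\Big).
\]
\end{thm}

On the right, only the estimation error accumulates over the iterations. To read off rates, let $\iota=\log(e+Nd/K_0)$, and let $\tO$ hide powers of $\iota$ and constants depending on $q$. Let $\bar\eps=\frac1N\sum_{k<N}\EE\teps_k$ and $\hat\eps=(\frac1N\sum_{k<N}\EE\teps_k^2)^{1/2}$.

\begin{cor}\label{cor:rates}
In Theorem \ref{thm:main}, take $r=q$ if $q>2$ and $r=2+(q-1)/\iota$ otherwise. Take the largest $h$ allowed by \eqref{eq:step} and $n=\lceil N/2\rceil$. If $N\ge C\iota^2$, then
\[
\frac1n\sum_{k<n}\EE I_k=
\begin{cases}
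\tO\Big(\dfrac{(L^{q-1}+Gd_*)K_0}{N}+\bar\eps\Big),& q\ge2,\\[3mm]
\tO\Big(\Big(\dfrac{(L+G^{2/q}d^{2/q-1}d_*^{2/p})K_0}{N}\Big)^{q/2}+\dfrac{K_0}{Nh}+\hat\eps\Big),&1<q<2.
\end{cases}
\]
For $q>2$ there are no logarithmic factors in the bound.
\end{cor}

The proofs are in Appendix \ref{app:main}. Here $h$ depends on $N$ only through $\iota$. With accurate fields, the complexity $\epsilon^{-1-1/q}$ of \cite{CZYZ23} therefore becomes $\epsilon^{-\max\{1,2/q\}}$, which is smaller for every $q>1$. In setting (a), the explicit factor $d$ becomes $d^{1/3}$ for $q\ge2$ and $d^{(4-q)/(3q)}$ for $q<2$, and $M$ does not appear. In setting (c), $\tO((L+G)K_0/\epsilon)$ iterations suffice once $\eps_k\le\min\{\epsilon,(G\epsilon/\sM)^2\}$, up to logarithms. For $q\ge2$, no rule with bounded steps can beat the order $1/N$.

\begin{example}\label{eg:lower}
Given $q,h,K_0,N$, there is a Gaussian problem whose exact fields are constant, and for which all step sizes in $[0,h]$ give $I_k\ge2^{-q}K_0/(Nh)$ for every $k\le N$. The curvature of the target tends to zero as $N\to\infty$.
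\end{example}

\section{Extensions: Constant Step Size and General Regularizers}\label{sec:const}

The second theorem of \cite{CZYZ23} concerns strongly convex and smooth $g^*$, with $p=q=2$ in the definitions of $I_k$, $J_k$ and $\eps_k$. Its rate is $N^{-2/3}$. We improve this without changing the iteration, by returning the half-step laws
\[
\mu_{k+1/2}=(\mathrm{id}+\tfrac h2v_k)_\#\mu_k .
\]

\begin{thm}\label{thm:const}
Let $g^*$ be $1$-strongly convex and $\kappa$-smooth, and let Assumptions \ref{asp:net}--\ref{asp:M} hold with $q=2$. Put $\sG=G+L$. There are $c,C>0$, depending only on $\kappa$, such that GWG with constant step $h\le c/\sG$ satisfies, for $N\ge2$,
\[
\frac1{N-1}\sum_{k=0}^{N-2}\FI_2(\mu_{k+1/2})\le
C\Big(\frac{K_0}{Nh}+\sG^2\sM^2h^4+\frac{\sM^2h^2}N+\frac1N\sum_{k<N}\eps_k\Big).
\]
With $h=\min\{c/\sG,\ (K_0/(N\sG^2\sM^2))^{1/5},\ (K_0/\sM^2)^{1/3}\}$, the right side is
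\[
\mathcal O\Big(\Big(\frac{\sqrt{\sG\sM}\,K_0}N\Big)^{4/5}+\frac{\sG K_0+(\sM K_0)^{2/3}}N+\frac1N\sum_{k<N}\eps_k\Big).
\]
\end{thm}

The proof is in Appendix \ref{app:const}. The leading term of the complexity drops from $d\,\epsilon^{-3/2}$ to $d^{1/2}\epsilon^{-5/4}$.

\section{Conclusion}

Randomizing the step size of GWG removes its discretization bias, in the sense that only the estimation error accumulates. For $q\ge2$ this gives the rate $1/N$, with a dimension factor of $d^{1/3}$ in general and none in settings (b) and (c). With a constant step, reading the particles at half steps lowers the bias from $h^2$ to $h^4$.

\appendix

\section{Details of the Examples}\label{app:examples}

\paragraph{Example \ref{eg:rough}.}
Let $R=\log A$ and $\mu_0=\mathcal N(R,1)$. When $\mu_k=\mathcal N(m_k,1)$, use $v_k=-\sgn(m_k)A^{q-1}$. Since $V(x)\le A|x|+\mathcal O(1)$, we have $K_0=\mathcal O(A\log A)=o(A^q)$.

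The score is $s_k(x)=-A\tanh(Ax)+x-m_k$, so $\eps_k=\mathcal O(A^q)$ in all cases. Uniformly over $|m_k|\ge R$, we have $s_k/A+\sgn(m_k)\to0$ in $L^q(\mu_k)$, and hence $\eps_k=o(A^q)$. With a constant step, $m_k$ alternates between $R$ and $R-hA^{q-1}\le-R$. With uniform steps, the probability that $|m_k|<R$ is at most $2R/(hA^{q-1})\to0$. In both cases $\EE\eps_k=o(A^q)$.

Any mixture $\nu$ of Gaussians of unit variance has density at most $1$, and Jensen's inequality gives $\E_\nu|(\log\nu)'|^q=\mathcal O(1)$. Therefore $\FI_q(\nu)^{1/q}=A(\E_\nu|\tanh(Ax)|^q)^{1/q}+\mathcal O(1)=(1+o(1))A$.

\paragraph{Example \ref{eg:cycle}.}
Put $\omega=\sqrt{2/h}$, $a=\omega^{-3}$, $F_\pm(x)=x\pm(a/\omega)\sin\omega x$ and $T=F_-^{-1}\circ F_+$. Take $\mu_0\propto\pi F_+'$, so that $K_0=\mathcal O(1)$. Let $\mathrm{id}+hv_k$ be $T$ for even $k$ and $T^{-1}$ for odd $k$. The trajectory has period two, and $\mu_1\propto(\pi\circ T^{-1})F_-'$.

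We have $(T^{\pm1})'=1+\mathcal O(a)$ and $(T^{\pm1})''=\mathcal O(a\omega)$, so $v_k'$ and $v_k''$ are $\mathcal O(1)$. The identity $T(x)-x=(a/\omega)(\sin\omega x+\sin\omega T(x))$ and the formulas for the two densities give
\[
v_k(x)=(-1)^ka\omega\sin\omega x+\mathcal O(a^2\omega),\qquad
s_k(x)=(-1)^ka\omega\sin\omega x+\mathcal O(a(1+|x|)).
\]
Hence $\eps_k=\mathcal O(a^2)=\mathcal O(h^3)$ and $I_k\asymp a^2\omega^2\asymp h^2$.

\paragraph{Example \ref{eg:lower}.}
Take $\pi=\mathcal N(0,1/\lambda)$ and $\mu_0=\mathcal N(m,1/\lambda)$, where $m,\lambda>0$ solve $\lambda m^2=2K_0$ and $(\lambda m)^q=K_0/(Nh)$. At mean $m_k\in(0,m]$, the exact field is $-(\lambda m_k)^{q-1}$. In $N$ steps the mean thus decreases by at most $Nh(\lambda m)^{q-1}=m/2$. So $I_k\ge(\lambda m/2)^q$. Finally $\lambda=(\lambda m)^2/(2K_0)\to0$.

\section{Proofs for Section \ref{sec:main}}\label{app:main}

Lemmas \ref{lem:transport} and \ref{lem:ibp} collect identities for a single step. Lemma \ref{lem:affine} shows that the slope of the KL divergence is nearly affine along a step, unless the score grows by a large factor. Lemma \ref{lem:lyap} shows that our Lyapunov function decreases in either case.

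\subsection{Technical Lemmas}

Fix an iteration and drop the index $k$. Suppose that $\mu$ has a positive $C^1$ density, a finite $p$-th moment, and finite $K$ and $\eps$. Then $J$ and $I$ are finite. Let $0<H\le h\le1/(2G)$, $w=Hv$ and $B=\nabla w$. For $t\in[0,1]$ define
\begin{gather*}
T_t=\mathrm{id}+tw,\qquad \nu_t=(T_t)_\#\mu,\qquad \sigma_t=s_{\nu_t}\circ T_t,\qquad \Delta_t=\nabla V\circ T_t-\nabla V,\\
\ell_t=\log\det(\Id+tB),\qquad \psi_t=\ell_t-V\circ T_t+V .
\end{gather*}
The map $T_t$ is a Lipschitz $C^2$ diffeomorphism. So $\nu_t$ again has a positive $C^1$ density and a finite $p$-th moment, and $\|\sigma_t\|_q^q=\FI_q(\nu_t)$. A dot denotes $\partial_t$.

\begin{lemma}\label{lem:transport}
We have
\begin{equation}\label{eq:grad}
\nabla\psi_t=(\Id+tB)^\top\sigma_t-\sigma_0,\qquad
\nabla\ell_t=(\Id+tB)^\top(\sigma_t+\Delta_t)-\sigma_0+tB^\top\nabla V .
\end{equation}
The functions $\dot\psi_t$ are bounded in $L^1(\mu)$, and $b(t):=\E\dot\psi_t$ satisfies
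\begin{equation}\label{eq:b}
\KL(\nu_t\|\pi)=K-\int_0^tb,\qquad
b(t)=b(0)-t\,\E\tr[(\Id+tB)^{-1}B^2]-\E\langle\Delta_t,w\rangle .
\end{equation}
If $\|\sigma_t\|_q<\infty$, and $\chi\in C^1$ is bounded with $\|\nabla\chi\|_q<\infty$, then
\begin{equation}\label{eq:stein}
\E[\chi\dot\psi_t]=\E[\chi\langle\sigma_t,w\rangle]-\E\langle\nabla\chi,(\Id+tB)^{-1}w\rangle .
\end{equation}
In particular, $b(t)=\E\langle\sigma_t,w\rangle$ for such $t$.
\end{lemma}

\begin{proof}
Change of variables gives
\begin{equation}\label{eq:cov}
\log(\nu_t/\pi)\circ T_t=\log(\mu/\pi)-\psi_t,
\end{equation}
and differentiating in $x$ gives \eqref{eq:grad}. For compactly supported $\chi$, \eqref{eq:stein} is the identity $\int\mathrm{div}(\nu_t\,(\chi w)\circ T_t^{-1})=0$, pulled back by $T_t$. Also,
\[
\dot\psi_t-\dot\psi_0=-t\tr[(\Id+tB)^{-1}B^2]-\langle\Delta_t,w\rangle .
\]
By Assumptions \ref{asp:net} and \ref{asp:target}, this difference is dominated by an integrable function independent of $t$.

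Take smooth cutoffs $0\le\chi_j\uparrow1$ with $\sup|\nabla\chi_j|\to0$. By \eqref{eq:stein} at time $0$, $\E[\chi_j\dot\psi_0]$ has a finite limit. Hence so does $\E[\chi_j\psi_t]$. The left side of \eqref{eq:cov} has an integrable negative part, so monotone convergence shows that it is integrable. Thus $\psi_t$ is integrable, and therefore so is $\dot\psi_0$. This proves \eqref{eq:b}. Applying \eqref{eq:stein} to $\chi\chi_j$ and letting $j\to\infty$ gives its general form.
\end{proof}

\begin{lemma}\label{lem:ibp}
Let $q=2$. Let $y\in C^1\cap L^2(\mu)$ be a vector field with bounded Jacobian. Let $Q$ be a $C^1$ matrix field that is bounded by $aG$ and $aM$-Lipschitz in operator norm. Then
\[
|\E\tr(Q\nabla y)|\le a\|y\|_2\,(\sM+2G\sqrt I).
\]
If $Q$ is antisymmetric, $\|y\|_2$ can be replaced by $\|y-s\|_2$.
\end{lemma}

\begin{proof}
We start with a standard estimate \cite{CELSZ22,BCESZ22}. Since $\nabla\log\mu=-\nabla V-s$, integration by parts gives
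\[
\|\chi_j\nabla V\|_2^2\le Ld+(\sqrt I+2\sup|\nabla\chi_j|)\|\chi_j\nabla V\|_2 .
\]
Hence $\|\nabla V\|_2\le\sqrt{Ld}+\sqrt I$ and $\|\nabla\log\mu\|_2\le\sqrt{Ld}+2\sqrt I$.

The field $F_i=\mu^{-1}\sum_l\partial_l(\mu Q_{li})$ therefore satisfies $\|F\|_2\le a(\sM+2G\sqrt I)$. Integration by parts with the same cutoffs gives $\E\tr(Q\nabla y)=-\E\langle y,F\rangle$, which proves the first claim. If $Q$ is antisymmetric, then $\sum_{i,l}\int\partial_i\phi\,\partial_l(\chi_j\mu Q_{li})=0$ for smooth $\phi$, and by mollification for $\phi\in C^1$. Taking $\phi=\log(\pi/\mu)$ and $j\to\infty$ gives $\E\langle s,F\rangle=0$.
\end{proof}

\subsection{Main Lemmas}

We now work under the hypotheses of Theorem \ref{thm:main}, with $H$ as in Algorithm \ref{alg} and $c_0$ small. When $J>0$, put
\[
u=J^{1/q},\qquad U=u\|w\|_p=HJ=W(J),\qquad z_t=\|\sigma_t\|_q/u .
\]
Then $\FI_q(\nu_t)=z_t^qJ$, and
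\begin{equation}\label{eq:basic}
|b(t)|\le z_tU,\qquad \|\Delta_t\|_q\le\delta u .
\end{equation}
The first bound is H\"older's inequality. For $q\ge2$, the second follows from $\|\Delta_t\|_q\le LH^{p-1}u$ and \eqref{eq:step}. For $q<2$, use $\|\Delta_t\|_q\le LHJ^{1/p}$ and $H\le h(J/\Lambda)^{2/q-1}$ instead.

Call the step \emph{accurate} if $J>0$ and $\teps\le\delta^pJ$. Note that $\|\nabla g^*(s)\|_p^p=\E\langle s,\nabla g^*(s)\rangle=I$. An accurate step thus has $|I^{1/p}-J^{1/p}|\le\delta J^{1/p}$ and $|b(0)-HI|\le\delta HI^{1/q}J^{1/p}$. Consequently
\begin{equation}\label{eq:acc}
z_0\le2,\qquad b(0)=(1+\mathcal O(\delta))U,\qquad W(I)=(1+\mathcal O(\delta))U .
\end{equation}

\begin{lemma}\label{lem:affine}
Suppose that the step is accurate and $\int_0^1z_t\,dt\le A$. Then there is $\lambda\in\R$ such that
\[
\int_0^1|b(t)-b(0)-\lambda t|\,dt\le C\delta U,
\]
where $C$ depends only on $A$ and $q$.
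\end{lemma}

\begin{proof}
Constants in this proof depend only on $A$ and $q$. For $i=1,2,3$, choose $t_i\in[\frac{2i-1}6,\frac{2i}6]$ with $z_{t_i}\le6A$.

\medskip\noindent\textbf{Settings (b) and (c).}
Put $\beta=\E\tr B^2$. We claim that
\begin{equation}\label{eq:easy}
b(t)=b(0)-t\beta+\mathcal O\big(\delta(|\beta|+U)\big),
\end{equation}
with a constant independent of $A$. In setting (b), the eigenvalues $\lambda_i$ of $B$ lie in $[-\delta,\delta]$. So $\tr[(\Id+tB)^{-1}B^2]=\sum_i\lambda_i^2/(1+t\lambda_i)=(1+\mathcal O(\delta))\tr B^2$, and \eqref{eq:b} gives the claim.

In setting (c), that trace differs from $\tr B^2$ by at most $2hG\|B\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Lemma \ref{lem:ibp} with $y=v$ and $Q=\nabla v^\top-\nabla v$ gives
\[
\E\|B\|_F^2\le\beta+2H^2\sqrt\eps\,(\sM+2G\sqrt I).
\]
The claim follows because $h^2G\sM\sqrt\eps\le\delta^2J$, $\eps\le\delta^2J$ and $I\le4J$.

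Evaluating \eqref{eq:easy} at $t_1$ and using \eqref{eq:basic} gives $|\beta|\le CU$. This proves the lemma in these two settings.

\medskip\noindent\textbf{Setting (a).}
For a family $f=(f_t)$, define the errors of linear interpolation at $0,t_1$ and of quadratic interpolation at $0,t_1,t_2$:
\[
\mathcal D_tf=f_t-f_0-\frac t{t_1}(f_{t_1}-f_0),\qquad
\mathcal P_tf=\mathcal D_tf-\varpi(t)\mathcal D_{t_2}f,\qquad
\varpi(t)=\frac{t(t-t_1)}{t_2(t_2-t_1)} .
\]
Put $D_t=\mathcal D_t\ell$, $D=D_{t_2}$ and $P_t=\mathcal P_t\ell$, so that $D_t=\varpi(t)D+P_t$. Write $y_t=1+z_t$ and $\partial\chi=\langle\nabla\chi,w\rangle$. We consider only times with $z_t<\infty$. It suffices to prove that $\mathcal D_tb=\mathcal O(\delta y_tU)$.

\smallskip\noindent\emph{Step 1: basic estimates.}
Since $|\partial_t^3\ell_t|\le Cd(hG)^3$, we have $|P_t|\le C\delta^3$ pointwise. Since $\psi_t-\ell_t=-t\langle\nabla V,w\rangle-\int_0^t\langle\Delta_\tau,w\rangle d\tau$, we also have
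\begin{equation}\label{eq:pot}
\E|\mathcal D_t\psi-D_t|+\E|\mathcal P_t\psi-P_t|\le C\delta U .
\end{equation}
The operator $\mathcal D_t$ annihilates the terms $-\sigma_0+tB^\top\nabla V$ in \eqref{eq:grad}. Hence
\begin{equation}\label{eq:gradD}
\|\nabla D_t-\mathcal D_t\sigma\|_q\le C\delta y_tu,\qquad \|\nabla D_t\|_q+\|\nabla P_t\|_q\le Cy_tu .
\end{equation}
Integrating \eqref{eq:stein} in time and using $hG\le\delta^3$, we get for bounded $\chi\in C^1$
\begin{equation}\label{eq:int}
\E[\chi\psi_t]=\int_0^t\E[\chi\langle\sigma_\tau,w\rangle]\,d\tau-t\,\E\partial\chi+\mathcal O\big(\delta^3\|\nabla\chi\|_q\|w\|_p\big).
\end{equation}

\smallskip\noindent\emph{Step 2: small test functions.}
Suppose that $|\chi|\le C\delta^2$ and $\|\nabla\chi\|_q\le Cyu$ for some $y\ge1$. Apply $\mathcal D_{t_2}$ and $\mathcal P_t$ to \eqref{eq:int}. The term $t\,\E\partial\chi$ disappears, and \eqref{eq:pot} gives
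\begin{equation}\label{eq:small1}
|\E[\chi D]|+|\E[\chi P_t]|\le C\delta^2yU .
\end{equation}
We claim that for such $\chi$,
\begin{equation}\label{eq:small2}
\E\chi^2\le C\delta^2yU\quad\Longrightarrow\quad|\E\partial\chi|\le C'\delta yU .
\end{equation}
Let $\psi=\psi_{t_1}$. By \eqref{eq:grad}, $\|\nabla\psi\|_q\le Cu$. So \eqref{eq:int} with the test function $\tanh\psi$ gives $\E[\psi\tanh\psi]\le CU$. For real $x$ we have $\tanh^2x\le x\tanh x$ and $|x|\le|\tanh x|+x\tanh x$, the latter being equivalent to $e^{2|x|}\ge1+2|x|$. Therefore
\[
|\chi\psi|\le\chi^2/\delta+(\delta+C\delta^2)\psi\tanh\psi,
\]
and $\E|\chi\psi|\le C\delta yU$. Solving \eqref{eq:int} at $t=t_1$ for $\E\partial\chi$ proves \eqref{eq:small2}.

\smallskip\noindent\emph{Step 3: the region where $D$ is small.}
Let $Z=\delta^2\tanh(D/\delta^2)$ and $\zeta=\tanh^2(D/\delta^2)$. Taking $\chi=Z$ and $\chi=P_t$ in \eqref{eq:small1} gives
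\[
\E Z^2\le\E[ZD]\le C\delta^2U,\qquad \E P_t^2\le C\delta^2y_tU .
\]
In particular, $\E\zeta\le C\delta^{-2}U$. Also $\|\nabla\zeta\|_q\le C\delta^{-2}u$, so $\|P_t\nabla\zeta\|_q\le C\delta u$. Thus \eqref{eq:small2} applies to each of $Z$, $P_t$ and $\zeta P_t$. Using $\partial Z=(1-\zeta)\partial D$ and the product rule, we obtain
\begin{equation}\label{eq:three}
|\E[(1-\zeta)\partial D]|\le C\delta U,\qquad |\E\partial P_t|+|\E[\zeta\partial P_t]|\le C\delta y_tU .
\end{equation}

\smallskip\noindent\emph{Step 4: the region where $D$ is large.}
By \eqref{eq:gradD} and \eqref{eq:three},
\[
\E[\zeta\langle\sigma_\tau,w\rangle]=(\text{affine in }\tau)+\varpi(\tau)\E[\zeta\partial D]+\mathcal O(\delta y_\tau U).
\]
Inserting this into \eqref{eq:int} with $\chi=\zeta$ gives
\[
\E[\zeta\psi_t]=(\text{quadratic in }t)+\E[\zeta\partial D]\int_0^t\varpi+\mathcal O(\delta U).
\]
Now apply $\mathcal P_{t_3}$. By \eqref{eq:pot}, the left side becomes $\E[\zeta P_{t_3}]+\mathcal O(\delta U)$, and $|\E[\zeta P_{t_3}]|\le C\delta^3\E\zeta\le C\delta U$. On the right, the quadratic disappears and the coefficient of $\E[\zeta\partial D]$ becomes
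\[
\frac{t_3(t_3-t_1)(t_3-t_2)}{3t_2(t_2-t_1)}\ge\frac5{72}.
\]
Hence $\E[\zeta\partial D]=\mathcal O(\delta U)$. Together with \eqref{eq:three}, this gives $\E\partial D=\mathcal O(\delta U)$ and then $\E\partial D_t=\mathcal O(\delta y_tU)$. By \eqref{eq:gradD}, $\mathcal D_tb=\E\langle\mathcal D_t\sigma,w\rangle=\mathcal O(\delta y_tU)$.
\end{proof}

Let $a(t)=1-3t$. Since $\int_0^1(1-t)a(t)\,dt=0$, this is the slope profile for which a uniform step makes no expected progress. Define
\[
m=\int_0^1|a|^r=\frac{1+2^{r+1}}{3(r+1)},\qquad
m'=-r\int_0^1t\,\sgn(a)|a|^{r-1}dt=\frac{2^r-m}3,\qquad \alpha=\frac1{6m'} .
\]
From $2^{r+1}\ge8+5(r-2)$ we get $m-1\ge\frac{2(r-2)}{3(r+1)}$. Also $1\le m'\le2^{q+1}$. So $\alpha\le1/6$, and $\alpha$ is bounded below in terms of $q$.

\begin{lemma}\label{lem:lyap}
Let $K^+$ and $I^+$ be the values after one step, and let $\EE_\xi$ denote the average over its step size. There are $\gamma=c\theta\in(0,1/6]$ and $C$, with $c,C$ depending only on $q$, such that with $\mathcal E=C\theta^{-p\rho}W(\teps)$,
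\begin{align}
\EE_\xi K^+&\le K-\tfrac13W(I)+h^2G^2d+\mathcal E,\label{eq:L1}\\
\EE_\xi[K^+-\alpha W(I^+)]&\le K-\alpha W(I)-\gamma W(I)+\mathcal E.\label{eq:L2}
\end{align}
\end{lemma}

\begin{proof}
If $J=0$, nothing moves and $I=\eps$, so both claims hold. Let $J>0$. By \eqref{eq:b} and \eqref{eq:basic},
\begin{equation}\label{eq:crude}
\EE_\xi K^+-K=-\int_0^1(1-t)b(t)\,dt\le-\tfrac12b(0)+\tfrac\delta2U+\tfrac13H^2G^2d .
\end{equation}
Let $X$ be the expected change of $K-\alpha W(I)$. For $x\ge1$ we have $xW(y)\le W(xy)\le x^\rho W(y)$. In particular, $W(z^qJ)\ge(z^q-1)U$ for all $z\ge0$. Hence
\begin{equation}\label{eq:X}
X\le\alpha W(I)+U\int_0^1(z_t-\alpha z_t^q+\alpha)\,dt,
\end{equation}
where the integrand is read as $-\infty$ when $z_t=\infty$.

\smallskip\noindent\textbf{Case 1: the step is not accurate.}
Then $\max\{I,J\}\le(2/\delta)^p\teps$, and $|b(0)|\le HI^{1/q}J^{1/p}\le W(\max\{I,J\})$. So $W(I)$, $U$ and $|b(0)|$ are all $\mathcal O(\theta^{-p\rho}W(\teps))$. The integrand in \eqref{eq:X} is bounded above because $q>1$. Both claims now follow from \eqref{eq:crude} and \eqref{eq:X}.

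\smallskip
In the remaining cases the step is accurate. Then \eqref{eq:L1} follows from \eqref{eq:acc} and \eqref{eq:crude}, and we show that $X\le-\gamma W(I)$.

\smallskip\noindent\textbf{Case 2: $J\ge4^{-q}\Lambda$.}
Here $H^2G^2d\le U/16$. So \eqref{eq:crude} gives $\EE_\xi K^+-K\le-\frac13W(I)$, and $X\le(\alpha-\frac13)W(I)\le-\frac16W(I)$.

\smallskip\noindent\textbf{Case 3: $\int_0^1z_t\,dt>A$.}
We fix $A=A(q)$ so large that $z-\alpha z^q+3\alpha\le-1$ for $z\ge A$. Since $W(I)\le2U$, Jensen's inequality and \eqref{eq:X} give $X\le-U\le-\frac12W(I)$.

\smallskip\noindent\textbf{Case 4: $J<4^{-q}\Lambda$ and $\int_0^1z_t\,dt\le A$.}
By Lemma \ref{lem:affine} and \eqref{eq:acc}, there is $\lambda\in\R$ such that
\[
b(t)/U=a(t)+\lambda t+e(t),\qquad\int_0^1|e|=\mathcal O(\delta).
\]
Thus $\EE_\xi K^+-K=U(-\lambda/6+\mathcal O(\delta))$. For every $z\ge0$ and $|a|\le2$,
\[
\frac{W(z^qJ)}U\ge z^q\min\{z,4\}^{r-q}\ge|a|^r+r|a|^{r-1}(z-|a|).
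\]
The first inequality uses $\Lambda/J\ge4^q$. For $z\le4$, the second is convexity of $z^r$. For $z\ge4$, the middle term is at least $4^{r-1}z\ge r2^{r-1}z$, which is at least the right side.

Take $z=z_t$ and $a=a(t)$, and use $z_t\ge\sgn(a(t))b(t)/U$. This gives
\[
\frac{\EE_\xi W(I^+)}U\ge m+r\int_0^1\sgn(a)|a|^{r-1}(\lambda t+e(t))\,dt= m-\lambda m'+\mathcal O(\delta).
\]
Since $\alpha m'=1/6$, the terms in $\lambda$ cancel in $X$, and
\[
X\le U\big(-\alpha(m-1)+\mathcal O(\delta)\big).
\]
The quantity $\alpha(m-1)/\theta$ is bounded below in terms of $q$. So the claim follows when $c_0=\delta/\theta$ is small enough.
\end{proof}

\subsection{Proof of Main Results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By induction and Lemma \ref{lem:transport}, the preceding lemmas apply almost surely at every $k<N$. Put $a_k=\EE W(I_k)$ and
\[
x_n=\gamma\sum_{k<n}a_k-K_0-\sum_{k<N}\EE\mathcal E_k .
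\]
By \eqref{eq:L1}, $\EE K_k$ and $a_k$ are finite for $k<N$. Summing \eqref{eq:L2} gives, for $n<N$,
\begin{equation}\label{eq:sum}
\EE K_n-\alpha a_n+\gamma\sum_{k<n}a_k\le K_0+\sum_{k<n}\EE\mathcal E_k .
\end{equation}
In particular $x_n\le a_n$. Hence $x_{n+1}=x_n+\gamma a_n\ge(1+\gamma)x_n$.

Since $K_N\ge0$, inequality \eqref{eq:L1} also gives $\EE K_{N-1}\ge\frac13a_{N-1}-h^2G^2d-\EE\mathcal E_{N-1}$. Insert this into \eqref{eq:sum} with $n=N-1$, and use $\frac13-\alpha\ge\gamma$. The result is $x_N\le h^2G^2d$. Therefore $x_n\le(1+\gamma)^{-(N-n)}h^2G^2d$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
Since $hG\le1$ and $N\ge C\iota^2$, the exponential term in Theorem \ref{thm:main} is at most $K_0$. So
\begin{equation}\label{eq:avg}
\frac1n\sum_{k<n}\EE W(I_k)=\tO\Big(\frac{K_0}N+\frac1N\sum_{k<N}\EE W(\teps_k)\Big).
\end{equation}
For $q\ge2$ we have $1/h=\max\{Gd_*/\delta^3,(L/\delta)^{q-1}\}$. If $q>2$, then $W(y)=hy$ and $\theta$ depends only on $q$, so the claim follows.

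Now let $q\le2$ and $x=K_0/(Nh\Lambda)$. Then $1/x\le Ce^\iota$, so $x^{-\theta}\le C$. Because $W(y)/y$ is nondecreasing, for every $y_0>0$ we have
\begin{equation}\label{eq:y0}
I_k\le y_0+y_0W(I_k)/W(y_0).
\end{equation}
If $q=2$, take $y_0=\Lambda x=K_0/(Nh)$. Then $W(y_0)\ge chy_0$ and $W(\teps_k)\le h\teps_k$, so \eqref{eq:avg} and \eqref{eq:y0} give the claim.

If $q<2$, take $y_0=\Lambda\max\{x,x^{1/\rho}\}+\hat\eps$. Here $W(y)=h\min\{y,\Lambda^{1-\rho}y^\rho\}$ with $1\le\rho\le2$. So $W(y_0)$ dominates both terms inside the right side of \eqref{eq:avg}, and the average of $\EE I_k$ is $\tO(y_0)$. From $x^{-\theta}\le C$ we get
\[
y_0\le C\Big(\frac{K_0}{Nh}+\Big(\frac{\Lambda^{2/q-1}}h\cdot\frac{K_0}N\Big)^{q/2}\Big)+\hat\eps .
\]
Finally, one of the conditions in \eqref{eq:step} is an equality. Thus $\Lambda^{2/q-1}/h$ equals either $L/\delta$ or $(4^{q+2}G^2d)^{2/q-1}(Gd_*/\delta^3)^{2/p}$.
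\end{proof}

\section{Proof of Theorem \ref{thm:const}}\label{app:const}

Constants depend only on $\kappa$, and $c$ is small. Let $X_0\sim\mu_0$ and $X_{k+1}=X_k+hv_k(X_k)$. A function with index $k$ is evaluated at $X_k$, and $\E$ integrates over $X_0$. Put
\begin{gather*}
A_k=\nabla v_k,\qquad F_k=\E\|A_k\|_F^2,\qquad S_k=\E\langle s_k,\nabla g^*(s_k)\rangle,\qquad \Sigma_k=s_k+s_{k+1},\\
R_k=I_k+J_k+h^2\sM^2,\qquad \omega_k=h^2\sG^2R_k,\qquad e_k=\eps_k+h^2\sM^2 .
\end{gather*}
We have $\max\{I_k,\E g^*(s_k)\}\le S_k$ and $J_k\le2\kappa^2I_k+2\eps_k$, so $R_k\le C(S_k+e_k)$. We use Lemma \ref{lem:transport} with $H=h$.

\smallskip\noindent\emph{Step 1: a first-order bound.}
Lemma \ref{lem:ibp} with $y=v_k$ and $Q=A_k^\top$ gives $F_k\le\sqrt{J_k}(\sM+2G\sqrt{I_k})$. In particular, $hF_k\le CR_k$. By \eqref{eq:b} and Young's inequality,
\begin{equation}\label{eq:first}
K_{k+1}-K_k\le-h\E\langle s_k,v_k\rangle+h^2F_k+\tfrac12h^2LJ_k\le-\tfrac34hS_k+Che_k .
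\end{equation}
Summing over $k$ gives
\begin{equation}\label{eq:omega}
\sum_{k<N}\omega_k\le C\Big(\frac{K_0}h+N\sG^2\sM^2h^4+\sum_{k<N}\eps_k\Big).
\end{equation}

\smallskip\noindent\emph{Step 2: the trapezoid rule.}
For step $k$, let $\tau_k=\frac12(b(0)+b(1))-\int_0^1b$. For $k\le N-2$, Lemma \ref{lem:transport} gives $K_{k+1}-K_k=-\frac h2\E\langle\Sigma_k,v_k\rangle+\tau_k$. Since $g^*$ is even and $1$-strongly convex,
\[
g^*(s_{k+1})=g^*(s_k-\Sigma_k)\ge g^*(s_k)-\langle\nabla g^*(s_k),\Sigma_k\rangle+\tfrac12|\Sigma_k|_2^2 .
\]
Combining these and using $\|\Sigma_k\|_2\sqrt{\eps_k}\le\frac14\|\Sigma_k\|_2^2+\eps_k$, we get
\begin{equation}\label{eq:trap}
\frac h8\|\Sigma_k\|_2^2\le K_k-K_{k+1}+\frac h2\E[g^*(s_{k+1})-g^*(s_k)]+\frac h2\eps_k+\tau_k .
\end{equation}

\smallskip\noindent\emph{Step 3: consecutive errors cancel.}
Define $\Theta(x,x')=V(x')-V(x)-\frac12\langle\nabla V(x)+\nabla V(x'),x'-x\rangle$. Expanding the inverse matrix in \eqref{eq:b} gives
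\[
\tau_k=\frac{h^3}6\E\tr A_k^3+\E\Theta(X_k,X_{k+1})+\mathcal O(h^4G^2F_k).
\]
The remainder is $\mathcal O(h\omega_k)$, and $|\tau_k|\le Ch^2\sG R_k\le\frac h4S_k+Che_k$. By \eqref{eq:first} and $K_{k+1}\ge0$, it follows that for all $k<N$,
\begin{equation}\label{eq:end}
\frac h2\E g^*(s_k)+|\tau_k|\le K_k+Che_k .
\end{equation}

Let $y_k=v_k+v_{k+1}$, viewed as a function of $X_k$. Since $\nabla g^*$ is odd and $\kappa$-Lipschitz, $\|y_k\|_2\le\kappa\|\Sigma_k\|_2+\sqrt{\eps_k}+\sqrt{\eps_{k+1}}$. The function $\Theta$ is antisymmetric and locally Lipschitz, with $|\nabla_x\Theta(x,x')|_2\le L|x-x'|_2$ for almost every $x$. As $X_{k+2}-X_k=hy_k$, we get
\[
|\Theta(X_k,X_{k+1})+\Theta(X_{k+1},X_{k+2})|\le Lh^2(|v_k|_2+|v_{k+1}|_2)|y_k|_2 .
\]

Next let $Q=A_k^2-A_kA_{k+1}+A_{k+1}^2$. Since $\nabla y_k=A_k+A_{k+1}+hA_{k+1}A_k$, cyclicity of the trace gives
\[
\tr A_k^3+\tr A_{k+1}^3=\tr(Q\nabla y_k)-h\tr(QA_{k+1}A_k).
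\]
Lemma \ref{lem:ibp} applies to $Q$ with $a=CG$. So the expectation of this expression is at most $CG\|y_k\|_2(\sM+G\sqrt{I_k})+ChG^2(F_k+F_{k+1})$ in absolute value. Altogether,
\begin{align}
|\tau_k+\tau_{k+1}|&\le Ch\big(\|y_k\|_2\sqrt{\omega_k+\omega_{k+1}}+\omega_k+\omega_{k+1}\big)\notag\\
&\le\frac h8\|\Sigma_k\|_2^2+Ch(\omega_k+\omega_{k+1}+\eps_k+\eps_{k+1}).\label{eq:pair}
\end{align}

Let $n=N-1$. Sum \eqref{eq:trap} over $k<n$, and write
\[
\sum_{k<n}\tau_k=\tfrac12(\tau_0-\tau_n)+\tfrac12\sum_{k<n}(\tau_k+\tau_{k+1}).
\]
Bounding the pairs by \eqref{eq:pair} and the terms at $0$ and $n$ by \eqref{eq:end}, we obtain
\begin{equation}\label{eq:Sigma}
\sum_{k<n}\|\Sigma_k\|_2^2\le C\Big(\frac{K_0}h+h^2\sM^2+\sum_{k<N}(\omega_k+\eps_k)\Big).
\end{equation}

\smallskip\noindent\emph{Step 4: the score at a half step.}
For step $k$, with $B=hA_k$, equation \eqref{eq:grad} gives
\[
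\nabla(\ell_1-2\ell_{1/2})=\sigma_0+(\Id+B)^\top(\sigma_1+\Delta_1)-2(\Id+\tfrac12B)^\top(\sigma_{1/2}+\Delta_{1/2}).
\]
In a unit direction $e$, the left side equals $\tr[((\Id+B)^{-1}-(\Id+\frac12B)^{-1})\partial_eB]=\mathcal O(h^2GMd)$. Also $\sigma_0+\sigma_1=\Sigma_k$ and $\|\Delta_t\|_2\le hL\sqrt{J_k}$. Hence
\[
\FI_2(\mu_{k+1/2})=\|\sigma_{1/2}\|_2^2\le C\big(\|\Sigma_k\|_2^2+\omega_k+\omega_{k+1}\big).
\]
Summing and using \eqref{eq:omega} and \eqref{eq:Sigma} proves the first bound of the theorem. The second follows by substituting the stated $h$. \qed

\section{Limitations and Future Work}

\paragraph{Estimation error.}
As in \cite{CZYZ23}, the bounds are for infinitely many particles and are expressed through the errors $\eps_k$ along the actual trajectory. We do not prove that training keeps these errors small, and an unstable perturbation can make them large. For $q\le2$, Corollary \ref{cor:rates} multiplies the error by logarithmic factors, and for $q<2$ it uses a root mean square instead of a mean.

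\paragraph{Sharpness.}
We have not shown that the exponent $q/2$ for $q<2$, the exponent $4/5$ in Theorem \ref{thm:const}, or the factor $d^{1/3}$ in setting (a) is optimal. We have also not tracked the dependence on $\kappa$ in Theorem \ref{thm:const}.

\end{document}
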